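# Minimax Regret of High-Dimensional Bandits with Batched Feedback: Static, Randomized and Adaptive Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse linear contextual bandits in which $T$ rounds are split into at most $L$ batches, under the margin, arm optimality and compatibility conditions of Fan, Wang, Yang and Ye (2023). For sparsity $s$ and dimension $d$, they obtain regret $O(s^2\log d\,(\log^2T+\log d))$ with $O(\log T)$ batches. We determine how the optimal regret depends on $L$. Put $A=s^2\log d$ and $\rho=(T/A)^{1/L}$. For $L\le\log(T/A)$, the minimax regret has order
$$
(A+sL)\rho\quad\text{for static grids},\qquad
\Big(\frac{A}{\min\{L,\log\rho\}}+sL\Big)\rho\quad\text{for adaptive grids}.
$$
The upper bounds need no further assumption. The lower bounds match them up to constant factors, for all these $L$ at once, when $d\ge s^3$ and $T\ge A^{2+\log A}$. The adaptive rate is attained by a geometric grid with one random shift, drawn before any data arrive. Randomizing the grid can save a factor of order $\sqrt{\log T}$, and adapting it to the data saves at most a further constant. A polynomial-time version of the algorithm loses a factor $\log(2s)$ in the first term only.

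## 1 Introduction

Clinical trials and advertising campaigns treat people in groups, and the outcomes of a group become available together. Each person may have many covariates, of which few affect the outcome. A planner then needs to know how much is lost by running only $L$ groups, and how large each group should be.

Fan, Wang, Yang and Ye (2023) study this problem in the $K$-armed sparse linear model of Bastani and Bayati (2020). Their main theorem gives regret
$$O\big(Ks^2\log d\,(\log^2T+\log d)\big)\tag{1.1}$$
on a predetermined grid with $O(\log T)$ batches. It leaves open what is possible with fewer batches, and they list the lack of adaptivity of their grid as a limitation.

A sharp answer faces three challenges.

(a) The LASSO pays for the unknown support again in every batch.

(b) The compatibility condition is too weak to identify coefficients near the noise level.

(c) A lower bound for adaptive grids must hide from the agent the sample size at which the instance is difficult.

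For (a) and (b), we construct an estimator whose excess error over least squares on a known support is summable across logarithmic scales of the sample size. Because this cost is summable, a randomly shifted grid avoids most of it on average. For (c), we construct one covariate distribution that supports hard instances at every large sample size.

### 1.1 Main Contributions

- **Regret for every number of batches.** Theorem 4.5 proves the two upper bounds in the abstract under the assumptions of Fan et al. Its polynomial-time version reaches (1.1) with $O(\log T/\log\log T)$ batches. With $O(\log T)$ batches, it has regret $O(K(s^2\log(2s)\log d+s\log T))$.
- **Matching lower bounds.** Theorem 4.6 shows that, at large horizons, both rates are optimal jointly in $s,d,T,L$, with no logarithmic gap. In particular, $\Theta(\log T)$ batches are necessary and sufficient to come within a constant factor of the fully sequential regret.
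- **The value of adaptivity.** Static grids can be worse than adaptive ones by a factor of order $\sqrt{\log T}$. Up to a constant, the whole gain comes from randomization.

### 1.2 Related Work

*Contextual bandits with a margin.* Goldenshluger and Zeevi (2013) combine forced sampling with a two-stage decision rule, which we also use. Bastani and Bayati (2020) extend the rule to sparse models and obtain regret $O(s^2(\log d+\log T)^2)$. Wang, Wei and Yao (2018) obtain $O(s^2(s+\log d)\log T)$. Liu and Song (2025) prove the upper bound $O(s\log s\,(\log d+\log T))$ and the lower bound $\Omega(s(\log d+\log T))$. They impose stronger covariate conditions, which give $\ell_\infty$ bounds for the LASSO. We borrow their observation that the cost of a weak coefficient is summable over time. Under the present assumptions, Theorem 4.6 shows that $s^2\log d$ cannot be avoided. None of these papers gives a tradeoff in $L$.

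*Batched bandits.* Geometric grids and the factor $T^{1/L}$ appear in the gap-dependent bounds of Perchet et al. (2016) and Gao et al. (2019). The latter lose a factor $L^2$ in their lower bound for adaptive grids, and we use their pigeonhole argument in one step. Han et al. (2020) obtain the factor $(T/d^2)^{1/L}$, up to logarithms, for low-dimensional Gaussian contexts. Ren and Zhou (2020) treat sparse models without a margin condition, and Jiang and Ma (2024) treat nonparametric models. Random shifts of geometric sequences are classical in linear search and online bidding (Beck and Newman, 1970; Chrobak et al., 2008).

*High-dimensional statistics.* Our estimator uses exponential weights over projections (Leung and Barron, 2006; Rigollet and Tsybakov, 2012) and the square-root LASSO (Belloni et al., 2011). Its telescoping analysis is related to cumulative risk bounds for mixtures (Yang and Barron, 1999). Lemmas 5.1 and 5.2 are elementary variants of results of Oliveira (2016) and Bellec et al. (2018). The sparse prior in our lower bound comes from the estimation of linear functionals (Cai and Guo, 2017; Collier et al., 2017).

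### 1.3 Notation

Write $[n]=\{1,\dots,n\}$, and let $v_J$ be the restriction of a vector $v$ to the coordinates $J$. For $Z\in\mathbb R^{n\times d}$, put $\|v\|_n=\|Zv\|_2/\sqrt n$, and let $P_J$ be the orthogonal projection onto the span of the columns in $J$. For $\Gamma\succeq0$, put $\|v\|_\Gamma^2=v^\top\Gamma v$. A variable $\xi$ is $\sigma$-subgaussian if $\mathbb Ee^{u\xi}\le e^{\sigma^2u^2/2}$ for all $u\in\mathbb R$.

The letter $c$ denotes a positive absolute constant. The letter $C$ denotes a constant depending only on $\sigma$ and the constants $b,C_m,h,p,\phi$ of Section 4. Both may change from line to line.

## 2 Preliminaries

### 2.1 Contextual Bandit

The covariates $X_1,\dots,X_T\in\mathbb R^d$ are i.i.d. with unknown law. In round $t$ the agent sees $X_t$, chooses $\pi_t\in[K]$, and earns $r_t=X_t^\top\beta_{\pi_t}+\varepsilon_t$. The noise variables are $\sigma$-subgaussian. They are independent of each other, of the covariates and of the agent's random seed. The regret is
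$$\mathrm{RG}(T,L)=\sum_{t=1}^T\mathbb E\Big[\max_kX_t^\top\beta_k-X_t^\top\beta_{\pi_t}\Big].$$

### 2.2 Linear Model

Each $\beta_k$ has at most $s$ nonzero entries, where $1\le s\le d$ and $d\ge3$. The LASSO with penalty $\lambda$ is any minimizer of $\|y-Zu\|_2^2/(2n)+\lambda\|u\|_1$.

### 2.3 Batched Feedback Structure

A grid is a sequence $0=t_0<t_1\le\dots\le t_L=T$. Let $\tau(t)$ be the largest grid point smaller than $t$. In round $t$ the agent knows $X_1,\dots,X_t$, but only the rewards of rounds $1,\dots,\tau(t)$.

A grid is *static* if it is deterministic. With an *adaptive* grid, the agent decides after each round whether to end the batch, using its seed and everything it has seen. Actions may be randomized in both cases. Throughout,
$$A=s^2\log d,\qquad \Lambda=\log(T/A),\qquad \rho=e^{\Lambda/L},\qquad w=\min\{L,\log\rho\}.$$
For $1\le L\le\Lambda$ we have $\rho\ge e$ and $w\ge1$.

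## 3 Algorithm

As in Fan et al., the tuning uses the constants in the assumptions. Set
$$\kappa=\sqrt s\,\max\Big\{1,\frac1{\phi\sqrt p}\Big\},\qquad m=\lceil576\kappa^2\rceil,\qquad n_0=\lceil2m^2\log(2d)\rceil,$$
$$\lambda_n=30\sigma\sqrt{\frac{\log d}{n}},\qquad \eta_n=40\kappa^2\lambda_n,\qquad \lambda_*=\frac h{160\kappa^2},$$
$$N=\Big\lceil\max\Big\{n_0,\ 2m\log T,\ \frac{900\sigma^2\log d}{\lambda_*^2},\ \frac{8\sigma^2\log T}{\lambda_*^2\kappa^2}\Big\}\Big\rceil .$$
Then $A\le n_0\le CA$ and $N\le C(A+s\log T)$.

### 3.1 Batched Sparse Bandit Algorithm

**Batch allocation policy.** For the *static grid*, let $V=0$. For the *shifted grid*, draw $V$ uniformly from $[0,w]$. Define
$$\nu_l=n_0(e\rho)^le^{-V},\qquad n_l=\lceil\nu_l\rceil\qquad(1\le l\le L).$$
Since $V\le\log\rho$, every $n_l$ is at least $n_0$. Since $V\le L$, we have $n_L\ge T$. The following algorithm, stopped at round $T$, therefore uses at most $L$ batches.

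**Algorithm 1.**

1. In batch 1, play each arm for $N$ *pilot* rounds, and then each arm for $2n_1$ further rounds.
2. Let $\tilde\beta_k$ be the LASSO with penalty $\lambda_*$ on the pilot rounds of arm $k$. Fix the candidate sets
$$\Pi(x)=\{k: x^\top\tilde\beta_k\ge\max_jx^\top\tilde\beta_j-h/2\}.$$
3. At the end of batch $l$, form for each arm $k$ the $2n_l$ pairs
$$(z_t,y_t)=(X_t,r_t)\,\mathbf 1\{\Pi(X_t)=\{k\}\}.$$
For $l=1$ use the non-pilot rounds of arm $k$. For $l\ge2$ use all rounds of batch $l$. Apply Algorithm 2 to obtain $\hat\beta_{k,l}$.
4. Batch $l+1$ has $2n_{l+1}$ rounds. In it, play $\pi_t\in\arg\max_{k\in\Pi(X_t)}X_t^\top\hat\beta_{k,l}$. Then return to step 3.

The map $\Pi$ is never updated, so the rows $z_t$ of a given arm have the same law in all batches.

### 3.2 Refined Estimator

**Algorithm 2** (input: $2n$ pairs).

1. **Selection.** Compute the LASSO $\bar\beta$ with penalty $\lambda_n$ on the first $n$ pairs. Put $B=\{j:|\bar\beta_j|>2\eta_n\}$.
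2. **Fit.** Let $(Z,y)$ be the other $n$ pairs. Compute $\hat f\in\mathbb R^n$ in one of two ways.
   - *Exponential weights.* Put $\hat f=\sum_{B\subseteq J\subseteq[d]}q_JP_Jy$, where the weights sum to one and
   $$q_J\propto d^{-3|J|}\exp\big(-\|y-P_Jy\|_2^2/(16\sigma^2)\big).$$
   - *Convex fit.* Let $\hat u$ minimize $\|y-Zu\|_2^2/(2n)+\lambda_n\|u_{B^c}\|_1$. Let $\hat f$ be the projection of $Z\hat u$ onto the Euclidean ball with center $P_{[d]}y$ and radius $10\sigma d$.
3. **Decoding.** Return a minimizer $\hat\beta$ of $\|u\|_1+4\kappa\|Zu-\hat f\|_2/\sqrt n$.

With the convex fit, every step is a convex program of polynomial size. Exponential weights require a sum over exponentially many sets.

## 4 Theoretical Results

The following are the four assumptions of Fan et al. We rescale the covariates so that their $x_{\max}$ equals one, and absorb their factor $R_{\max}$ into $C_m$.

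**Assumption 4.1 (Parameter set).** $\|X\|_\infty\le1$, and $\|\beta_k\|_1\le b$ and $\|\beta_k\|_0\le s$ for all $k$.

**Assumption 4.2 (Margin condition).** $\mathbb P(0<|X^\top(\beta_k-\beta_j)|\le\gamma)\le C_m\gamma$ for all $k\ne j$ and $\gamma>0$.

**Assumption 4.3 (Arm optimality).** The arms are partitioned into $\mathcal K_o$ and $\mathcal K_s$. If $k\in\mathcal K_s$, then $X^\top\beta_k<\max_jX^\top\beta_j-h$ almost surely. If $k\in\mathcal K_o$, then $x^\top\beta_k>\max_{j\ne k}x^\top\beta_j+h$ on a region $\mathcal U_k$ of probability at least $p$.

**Assumption 4.4 (Compatibility condition).** Each arm has a region $\mathcal U_k$ of probability at least $p$, which for $k\in\mathcal K_o$ is the region above. With $\Sigma_k=\mathbb E[XX^\top\mid X\in\mathcal U_k]$ and $S=\operatorname{supp}\beta_k$,
$$\|v_S\|_1^2\le|S|\,v^\top\Sigma_kv/\phi^2\qquad\text{whenever }\|v_{S^c}\|_1\le3\|v_S\|_1 .$$

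The regions of the arms in $\mathcal K_o$ are disjoint, so $|\mathcal K_o|\le1/p$.

### 4.1 Upper Bounds

**Theorem 4.5 (Total regret).** Suppose that Assumptions 4.1–4.4 hold and $1\le L\le\Lambda$. With exponential weights, Algorithm 1 satisfies
$$
\mathrm{RG}(T,L)\le\begin{cases}CK\,(A+sL)\,\rho&\text{on the static grid},\\[2pt] CK\,(A/w+sL)\,\rho&\text{on the shifted grid}.\end{cases}
$$
With the convex fit, the same bounds hold after the first summand in each bracket is multiplied by $\log(2s)$.

If more than $\Lambda$ batches are available, use $L=\lfloor\Lambda\rfloor$, for which $\rho\le e^2$. The regret is then $O(K(A+s\log T))$, or $O(K(A\log(2s)+s\log T))$ with the convex fit.

A choice of $L=O(\log T/\log\log T)$ already gives $\rho=O(\log T)$. Both versions then have regret $O(KA\log^2T)$, which is within (1.1).

### 4.2 Lower Bounds

Consider all instances satisfying Assumptions 4.1–4.4 with
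$$K=2,\quad \sigma=1,\quad b=C_m=2,\quad h=1/4,\quad p=1/5,\quad \phi^2=1/2.$$
Let $R_{\rm st}(T,L)$ and $R_{\rm ad}(T,L)$ be the minimax regrets over this class for static and adaptive grids. Put $\alpha=1$ if $L=1$, and
$$\alpha=\min\{1,(\rho/A^3)^{1/(L-1)}\}\qquad\text{if }L\ge2 .$$

**Theorem 4.6 (Lower bound).** Let $s\ge2$, $d\ge s^3$ and $T\ge A^4$. For $1\le L\le\Lambda$,
$$R_{\rm st}(T,L)\ge c\,(\alpha A+sL)\rho,\qquad R_{\rm ad}(T,L)\ge c\,(\alpha A/w+sL)\rho .$$
For every $L$, including $L=T$, we have $R_{\rm ad}(T,L)\ge c(A+s\log T)$.

**Corollary 4.7.** Let $s\ge2$, $d\ge s^3$ and $T\ge A^4$.

(i) Let $1\le L\le\Lambda$. Then $\alpha\ge A^{-3/L}$. If $T\ge A^{2+\log A}$, or $T\ge A^{3L+1}$, or $L\ge\log A$, then, up to absolute constants,
$$R_{\rm st}(T,L)\asymp(A+sL)\rho,\qquad R_{\rm ad}(T,L)\asymp(A/w+sL)\rho .$$

(ii) If $T\ge A^7$, then $\Theta(\log T)$ batches are necessary and sufficient for regret $O(R_{\rm ad}(T,T))$, with either type of grid.

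For example, take $T\ge A^{2+\log A}$, $\Lambda\le s\log d$ and $L=\lfloor\sqrt\Lambda\rfloor$. Then $w=L$ and $sL\le A/w$, so $R_{\rm st}/R_{\rm ad}\asymp\sqrt{\log T}$.

## 5 Proof Sketch

This section states the intermediate results. The appendices contain their full proofs.

### 5.1 A LASSO Tail Inequality

A *sample for arm $k$* is a model $y=Z\beta+\xi$ with $\beta=\beta_k$ and the following properties:

- The rows of $Z$ are i.i.d., with $\|z\|_\infty\le1$ and $\Gamma=\mathbb Ezz^\top\succeq p\Sigma_k$.
- Given $Z$, the entries of $\xi$ are independent and $\sigma$-subgaussian.

Write $S=\operatorname{supp}\beta$. Considering separately the vectors inside and outside the cone of Assumption 4.4 gives
$$\|v_S\|_1\le\min\{\tfrac13\|v_{S^c}\|_1,\ \tfrac14\|v\|_1\}+\kappa\|v\|_\Gamma\qquad\text{for all }v.\tag{5.1}$$
Call $Z$ *regular* if
$$\|v\|_\Gamma\le2\|v\|_n+\|v\|_1/(12\kappa)\qquad\text{for all }v.\tag{5.2}$$
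For regular $Z$, (5.1) gives $\|v_S\|_1\le\|v\|_1/3+2\kappa\|v\|_n$. Hence, for all $v$ and all $u$ supported on $S$,
$$\|v\|_1\le\tfrac32\|v_{S^c}\|_1+3\kappa\|v\|_n,\tag{5.3}$$
$$\|u+v\|_1-\|u\|_1\ge\|v\|_1-2\|v_S\|_1\ge\tfrac13\|v\|_1-4\kappa\|v\|_n.\tag{5.4}$$

**Lemma 5.1.** If $n\ge n_0$, then $Z$ is regular with probability at least $1-e^{-n/(2m)}$.

**Lemma 5.2.** Given a regular $Z$, the LASSO with penalty $\lambda\ge\lambda_n$ has $\ell_1$ error at most $40\kappa^2\lambda$, except with probability at most $\exp(-n\lambda^2\kappa^2/(8\sigma^2))$.

### 5.2 Estimator From Pilot Samples

**Proposition 5.3.** With probability at least $1-2K/T$, the following hold:

- For almost every $x$, the set $\Pi(x)$ contains every optimal arm and is contained in $\mathcal K_o$.
- For each $k\in\mathcal K_o$, we have $\Pi(x)=\{k\}$ on $\mathcal U_k$.

We call such a pilot *good*. Given a good pilot and $V$, step 3 of Algorithm 1 produces a sample for each arm $k\in\mathcal K_o$. The law of its rows depends on neither $l$ nor $V$.

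### 5.3 Estimator From Batch $l$

For $i\ge0$, let $\mathcal N_i$ be the set of integers in $[e^i,e^{i+2}]$. The next result is the main step of the upper bound.

**Proposition 5.4.** Fix an arm and the law of the rows. There are numbers $a_i\ge0$, depending only on this law and on $\beta$, with
$$\sum_ia_i\le\begin{cases}Cs\log d&\text{for exponential weights},\\ Cs\log(2s)\log d&\text{for the convex fit},\end{cases}$$
such that the following holds. Run Algorithm 2 on a sample of size $2n$, where $n\ge n_0$ and $n\in\mathcal N_i$. Then there are an event $\mathcal E$ and a random vector $\zeta$ such that:

(a) $\mathbb P(\mathcal E^c)\le2e^{-n/(2m)}$;

(b) $x^\top\zeta$ is $(3\kappa\sigma/\sqrt n)$-subgaussian for each fixed $x$ with $\|x\|_\infty\le1$;

(c) $\mathbb E[\|\hat\beta-\beta-\zeta\|_1^2\mathbf 1_{\mathcal E}]\le Cs(1+a_i)/n$.

### 5.4 Cumulative Regret up to Time $T$

By the margin condition, batch $l+1$ costs $O(s\rho(1+a_i))$, where $i=\lfloor\log\nu_l\rfloor$. The constant terms add up to $sL\rho$. The static grid visits each index $i$ at most once, while the shifted grid visits it with probability at most $1/w$. This produces the terms $A\rho$ and $A\rho/w$.

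The lower bound has two corresponding parts. A Gaussian prior on a known support forces the term $sL\rho$ along any realized grid. A sparse prior forces regret of order $qAn'/n$ whenever the grid skips an interval $(n,n')$ with probability $q$. Finally, every grid with a short first batch skips some fixed interval of ratio about $\alpha\rho$ with probability at least $1/(2w)$.

## 6 Conclusions

At large horizons, we have determined the minimax regret of the batched sparse bandit for static and adaptive grids. A single random shift attains the adaptive rate.

Some limitations remain. The lower bound uses two arms, $d\ge s^3$ and $T\ge A^4$. Outside the three cases of Corollary 4.7(i), its first term may be smaller than that of the upper bound by a factor of up to $A^{3/L}$. We do not know whether polynomial-time algorithms must lose the factor $\log(2s)$. The low-rank model of Fan et al. is not treated here.

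## Appendix A. Proof of Theorem 4.5

We repeatedly use the following bound. If $P$ is a fixed orthogonal projection of rank at most $r$, and $\xi$ has independent $\sigma$-subgaussian entries, then
$$\mathbb E\exp\big(\|P\xi\|_2^2/(4\sigma^2)\big)\le2^{r/2}.\tag{A.1}$$
Indeed, for an independent standard Gaussian vector $g$, the left side equals $\mathbb E\exp(\langle Pg,\xi\rangle/(\sqrt2\sigma))$. This is at most $\mathbb E\exp(\|Pg\|_2^2/4)\le 2^{r/2}$.

### A.1 Convergence of Pilot Estimators

*Proof of Proposition 5.3.* The pilot rounds of arm $k$ form a sample for that arm, since $\mathbb EXX^\top\succeq p\Sigma_k$. By Lemmas 5.1 and 5.2 and the choice of $N$, with probability at least $1-2K/T$,
$$\|\tilde\beta_k-\beta_k\|_1\le40\kappa^2\lambda_*=h/4\qquad\text{for all }k.$$
Every estimated difference between two arms is then within $h/2$ of the true difference. So optimal arms belong to $\Pi(x)$, and arms with gap larger than $h$ do not. Assumption 4.3 gives both claims. ∎

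### A.2 Convergence of Refined Estimators

We need two lemmas, which are proved in Appendix C. Write $f=Z\beta$ and $D_J=\|(\mathrm{Id}-P_J)f\|_2^2/\sigma^2$. For an array $D=(D_J)$, define
$$\Phi_B(D)=\log\sum_{J\supseteq B}d^{-3|J|}e^{-D_J/64}.$$
This function is convex in $D$, and nonincreasing in both $D$ and $B$.

**Lemma A.1.** Fix $Z$ and $B$, and let $\hat f$ be the exponential weights fit. Put $\ell=\|\hat f-f-P_B\xi\|_2^2/\sigma^2$. Then $\mathbb E\ell\le32(1+3s\log d)$. Moreover, for every $I\subseteq[d]$,
$$\mathbb E\ell\le32\big[1+3|I|+D_{B\cup I}/16+\Phi_B(D)-\Phi_B(4D)\big].$$

For $I\subseteq S$, let $\omega(I)$ be the least $\omega\ge0$ such that
$$\|v_I\|_1\le\tfrac13\|v_{S^c}\|_1+\omega\|v\|_\Gamma\qquad\text{for all }v.$$
It is nondecreasing in $I$, and $\omega(I)\le\kappa$ by (5.1).

**Lemma A.2.** If $I_1,\dots,I_r\subseteq S$ are disjoint, then $\sum_i\omega(I_i)^2\le\kappa^2$.

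*Proof of Proposition 5.4.* Below, $Z,y,\xi$ refer to the second half of the sample. Let $\mathbb E'$ denote expectation given the first half and $Z$.

**Step 1: reduction to the fitted values.** Let $\mathcal E$ be the event that the designs of both halves are regular. Lemma 5.1 gives (a).

Let $G=\{\|\bar\beta-\beta\|_1\le\eta_n\}$. Lemma 5.2 gives $\mathbb P(\mathcal E\setminus G)\le d^{-10}$. Define $B_n=\{j:|\beta_j|>3\eta_n\}$. Since $\eta_{9n}=\eta_n/3$, on $G$ we have
$$B_n\subseteq B\subseteq B_{9n}\subseteq S.\tag{A.2}$$

On $\mathcal E\cap G$, let $\zeta$ be the vector supported on $B$ with $Z\zeta=P_B\xi$. It is unique by (5.3). Elsewhere, put $\zeta=0$. Given the first half and $Z$, the map $\xi\mapsto x^\top\zeta$ is linear, and (5.3) gives
$$|x^\top\zeta|\le\|\zeta\|_1\le3\kappa\|\xi\|_2/\sqrt n .$$
This proves (b).

Suppose $Z$ is regular and $u$ is supported on $S$. Put $\delta=\|\hat f-Zu\|_2/\sqrt n$ and $v=\hat\beta-u$. The definition of $\hat\beta$ and the triangle inequality give
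$$\|u+v\|_1+4\kappa(\|v\|_n-\delta)\le\|u\|_1+4\kappa\delta .$$
With (5.4), this yields $\|v\|_1\le24\kappa\delta$. Taking $u=\beta+\zeta$, we obtain on $\mathcal E$
$$\|\hat\beta-\beta-\zeta\|_1^2\le\frac{576\kappa^2}n\,\|\hat f-f-Z\zeta\|_2^2.\tag{A.3}$$

For every $B$, the convex fit satisfies
$$\|\hat f-f-P_B\xi\|_2\le10\sigma d+\|P_{[d]}\xi\|_2.\tag{A.4}$$
By (A.1), (A.4) and Lemma A.1, both fits therefore satisfy $\mathbb E'\|\hat f-f\|_2^2\le Cd^2$. Hence $\mathcal E\setminus G$ contributes at most $Cs/n$ to (c). It remains to find $a_i$ with the stated sum such that
$$\mathbb E\big[\|\hat f-f-P_B\xi\|_2^2\,\mathbf 1_{\mathcal E\cap G}\big]\le C(1+a_i).\tag{A.5}$$

**Step 2: exponential weights.** Take an infinite i.i.d. sequence of rows and define
$$D^{(n)}_J=\sigma^{-2}\min_{\operatorname{supp}u\subseteq J}\sum_{t\le n}\big(z_t^\top(u-\beta)\big)^2,\qquad H(n)=-\mathbb E\,\Phi_{B_n}(D^{(n)}).$$
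Both $D^{(n)}$ and $B_n$ increase with $n$, so $H$ is nondecreasing. We also have
$$-1\le H(n)\le3s\log d .$$
The left inequality follows from $\sum_Jd^{-3|J|}\le e$. The right one follows by keeping only the term $J=S$.

Split $9n$ rows into nine blocks of size $n$, with arrays $D^1,\dots,D^9$. A minimum of a sum is at least the sum of the minima, so $D^{(9n)}\ge\sum_rD^r$ entrywise. Monotonicity and convexity give
$$\Phi_{B_{9n}}(D^{(9n)})\le\frac19\sum_{r=1}^9\Phi_{B_{9n}}(9D^r).$$
Taking expectations, $\mathbb E\,\Phi_{B_{9n}}(9D^{(n)})\ge-H(9n)$.

On $G$, (A.2) implies
$$\Phi_B(D)-\Phi_B(4D)\le\Phi_{B_n}(D)-\Phi_{B_{9n}}(9D).$$
The right side is always nonnegative, and its expectation is at most $H(9n)-H(n)$.

Apply Lemma A.1 with
$$I=I_n=\{j:\sigma/(s\sqrt n)<|\beta_j|\le3\eta_n\}.$$
On $G$, the coefficients outside $B\cup I_n$ have $\ell_1$ norm at most $\sigma/\sqrt n$, so $D_{B\cup I_n}\le1$. Thus (A.5) holds with
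$$a_i=H(\lceil e^{i+5}\rceil)-H(\lceil e^i\rceil)+\Big|\bigcup_{n\in\mathcal N_i}I_n\Big| .$$
The differences of $H$ sum to at most $5(1+3s\log d)$. For fixed $j\in S$, the condition $j\in I_n$ confines $\log n$ to an interval of length
$$\log(3600^2\kappa^4s^2\log d)\le C\log d .$$
So each $j\in S$ is counted at most $C\log d$ times, and $\sum_ia_i\le Cs\log d$.

**Step 3: the convex fit.** Work on $\mathcal E\cap G$ and write $\lambda=\lambda_n$. By (A.1) and a union bound over the columns, with conditional probability at least $1-2d^{-10}$,
$$\|P_{[d]}\xi\|_2\le10\sigma d,\qquad\|Z^\top(\mathrm{Id}-P_B)\xi\|_\infty\le n\lambda/6.\tag{A.6}$$
By (A.4), (A.1) and the Cauchy–Schwarz inequality, the failure of (A.6) contributes at most $C$ to (A.5).

Assume (A.6) and put $v=\hat u-\beta-\zeta$. The point $f+P_B\xi$ lies in the ball onto which we project. Hence $\|\hat f-f-P_B\xi\|_2^2\le n\|v\|_n^2$.

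The residual $y-Z(\beta+\zeta)=(\mathrm{Id}-P_B)\xi$ is orthogonal to the columns in $B$. First-order optimality of $\hat u$ therefore gives
$$\|v\|_n^2\le\lambda\sum_{j\notin B}\big(\tfrac16|v_j|+|\beta_j|-|\beta_j+v_j|\big).$$
Define $I'_n=\{j:\lambda_n<|\beta_j|\le3\eta_n\}$ and $F_n=\{j\in S:|\beta_j|\le\lambda_n\}$. By (A.2), $S^c\subseteq B^c\subseteq S^c\cup I_n'\cup F_n$. Bounding the summands on these three sets gives
$$\|v\|_n^2\le\tfrac76\lambda\|v_{I'_n}\|_1-\tfrac56\lambda\|v_{S^c}\|_1+2\lambda\|\beta_{F_n}\|_1.\tag{A.7}$$

By (5.2) and (5.3), $\|v\|_\Gamma\le\frac94\|v\|_n+\|v_{S^c}\|_1/(8\kappa)$. Since $\omega(I'_n)\le\kappa$, it follows that
$$\|v_{I'_n}\|_1\le\tfrac12\|v_{S^c}\|_1+3\omega(I'_n)\|v\|_n .$$
Substituting in (A.7) and solving the quadratic inequality yields
$$n\|v\|_n^2\le C\log d\,\Big(\omega(I'_n)^2+\sum_{j\in F_n}\frac{|\beta_j|}{\lambda_n}\Big).$$
Let $a_i$ be the maximum of the right side over $n\in\mathcal N_i$. Then (A.5) holds.

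To bound the sum, put $\bar I_i=\bigcup_{n\in\mathcal N_i}I'_n$. The condition $j\in I'_n$ confines $\log n$ to an interval of length $2\log(120\kappa^2)$. So there is an integer $Q\le C\log(2s)$ such that the sets $\bar I_i$ with $i$ in one residue class modulo $Q$ are disjoint. Lemma A.2 gives $\sum_i\omega(\bar I_i)^2\le Q\kappa^2$.

For fixed $j$, the ratio $|\beta_j|/\lambda_n$ is proportional to $\sqrt n$, and it is counted only while it is at most one. Its maxima over the sets $\mathcal N_i$ are thus bounded by a geometric series with bounded sum. Altogether, $\sum_ia_i\le Cs\log(2s)\log d$. ∎

### A.3 Bounding the Cumulative Regret

*Proof of Theorem 4.5.* Put $\bar w=1$ for the static grid and $\bar w=w$ for the shifted grid. Each round costs at most $2b$.

**The first batch and a bad pilot.** We have $\mathbb Ee^{-V}\le1/\bar w$, so the first batch costs at most $CK(N+A\rho/\bar w)$ in expectation. Since $\log T=\log A+L\log\rho$, $s\log A\le3A$ and $\bar w\le\rho$, we have
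$$N\le C(A/\bar w+sL)\rho .$$
By Proposition 5.3, a bad pilot contributes at most $4bK$.

**One later round.** Condition on a good pilot and on $V$. Consider a round of batch $l+1$ with covariate $X$, and put $n=n_l$ and $i_l=\lfloor\log\nu_l\rfloor$. Then $n\in\mathcal N_{i_l}$.

Apply Proposition 5.4 to each $k\in\mathcal K_o$, obtaining $\mathcal E_k$ and $\zeta_k$. Write $e_k=\|\hat\beta_{k,l}-\beta_k-\zeta_k\|_1$. From now on, $a_i$ denotes the sum of the sequences of these at most $1/p$ arms. It depends on the pilot but not on $V$.

Let $j$ be an optimal arm and $j'$ the chosen arm. Both belong to $\Pi(X)\subseteq\mathcal K_o$. The choice rule implies
$$\Delta_{jj'}:=X^\top(\beta_j-\beta_{j'})\le e_j+e_{j'}+|X^\top\zeta_j|+|X^\top\zeta_{j'}| .$$
One of the four terms is at least $\Delta_{jj'}/4$.

Now fix a pair of arms, with difference $\Delta$, and fix $k\in\mathcal K_o$. The covariate $X$ is independent of $(e_k,\zeta_k,\mathcal E_k)$. Assumption 4.2 gives
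$$\mathbb E\big[\Delta\mathbf 1\{0<\Delta\le4e_k\}\mathbf 1_{\mathcal E_k}\big]\le16C_m\mathbb E[e_k^2\mathbf 1_{\mathcal E_k}]\le Cs(1+a_{i_l})/n .$$
Put $\gamma=3\kappa\sigma/\sqrt n$. Condition on $X$, use Proposition 5.4(b), and split according to $r\gamma<\Delta\le(r+1)\gamma$. This gives
$$\mathbb E\big[\Delta\mathbf 1\{0<\Delta\le4|X^\top\zeta_k|\}\big]\le\sum_{r\ge0}2C_m(r+1)^2\gamma^2e^{-r^2/32}\le Cs/n .$$
The events $\mathcal E_k^c$ contribute at most $Ce^{-n/(2m)}\le Cs/n$. Summing over pairs of arms in $\mathcal K_o$, the round costs at most $Cs(1+a_{i_l})/n_l$.

**Summing over batches.** Since $n_{l+1}\le4\rho n_l$, batches $2,\dots,L$ cost at most
$$Cs\rho\Big(L+\sum_{l<L}a_{i_l}\Big).$$
The numbers $\log\nu_l$ are spaced by $1+\log\rho$. On the static grid, the indices $i_l$ are therefore distinct.

On the shifted grid, $V$ is independent of the pilot, and the variables $\log\nu_l$ are uniform on pairwise disjoint intervals of length $w$. Hence $\sum_l\mathbb P(i_l=i)\le1/w$ for every $i$.

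In both cases, $\mathbb E_V\sum_la_{i_l}\le\sum_ia_i/\bar w$. The bounds on $\sum_ia_i$ in Proposition 5.4 finish the proof. ∎

## Appendix B. Proof of Theorem 4.6

Fix a policy with at most $L$ batches, and let $R$ be its worst-case regret over the class.

### B.1 The Instances

For $\delta\in[0,1/4]$, define the law of $X=(U,W)$ as follows. The variable $U$ is uniform on $[-1,1]$. If $|U|\le\delta$, then $W=(1,\dots,1)\in\mathbb R^{d-1}$. Otherwise, $W$ is uniform on $\{\pm1\}^{d-1}$. Take standard Gaussian noise, put $k=s-1$, and let
$$\beta_1=(\pm1,\theta),\qquad\beta_2=0,\qquad\|\theta\|_0\le k,\qquad\|\theta\|_1\le1/4 .$$
The sign is $+$ unless stated otherwise.

These instances belong to the class. Treating the two cases for $W$ separately gives $\mathbb P(|X^\top\beta_1|\le\gamma)\le2\gamma$. The regions $\{U>1/2\}$ and $\{U<-1/2\}$ have probability $1/4$, and each arm is better by more than $1/4$ on one of them. On both regions, the conditional second moment matrix is $\operatorname{diag}(7/12,1,\dots,1)$, which gives compatibility with $\phi^2=1/2$.

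Generate independent noise for the two arms, which does not change the law of the observations. Let $Y_t$ be the potential reward of arm 1. The rewards of arm 2 are pure noise, and we include them in the seed.

Let $\mathcal F_{t,n}$ be generated by the seed, by $X_1,\dots,X_{t-1}$, and by the $Y_i$ with $i\le\min\{n,t-1\}$. This information suffices to simulate the policy through round $t-1$, or until it ends a batch after time $n$. Therefore
$$\{\tau(t)\le n\}\in\mathcal F_{t,n},\quad\text{and on this event }\pi_t\text{ is determined by }\mathcal F_{t,n}\text{ and }X_t.\tag{B.1}$$
Also, $X_t$ is independent of $\mathcal F_{t,n}$.

### B.2 The Cost of Estimating the Coefficients

**Proposition B.1.** For every $L\ge1$, $R\ge csL(\rho-1)$.

*Proof.* Take $\delta=0$ and $n_*=(800k)^2$. Let $\theta$ be supported on its first $k$ coordinates, with prior $N(0,\mathrm{Id}_k/n_*)$. In this proof, $W$ denotes those $k$ coordinates. The event $\Omega=\{\|\theta\|_1\le1/4\}$ fails with probability at most $1/200$, by Markov's inequality.

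Given $(X_i,Y_i)_{i\le n}$, the posterior is Gaussian, with some mean $\mu_n$ and covariance
$$\Psi_n=\Big(n_*\mathrm{Id}_k+\sum_{i\le n}W_iW_i^\top\Big)^{-1},\qquad \operatorname{tr}\Psi_n\ge\frac{k^2}{\operatorname{tr}\Psi_n^{-1}}=\frac k{n_*+n}.$$
Let $M_n$ be the posterior probability of $\Omega^c$. This is a nonnegative martingale. By Doob's inequality, $G=\{\max_nM_n\le0.01\}$ has probability at least $1/2$.

Fix $n<t$. Condition on $\mathcal F_{t,n}$ and $W_t$, and suppose that $\tau(t)=n$ and $M_n\le0.01$. The posterior median of $W_t^\top\theta$ is $W_t^\top\mu_n$, so $|W_t^\top\mu_n|\le1/4$. Its posterior variance $v=W_t^\top\Psi_nW_t$ is at most $1/4$. Hence $|U_t+W_t^\top\mu_n|\le\sqrt v$ with probability $\sqrt v$.

For such $U_t$, each of the events $\{X_t^\top\beta_1>\sqrt v\}$ and $\{X_t^\top\beta_1<-\sqrt v\}$ has posterior probability above $0.02$. After intersecting with $\Omega$, each still has probability at least $0.01$. By (B.1), the regret of round $t$, multiplied by $\mathbf 1_\Omega$, has conditional expectation at least $0.01v$. The average of $v$ over $W_t$ is $\operatorname{tr}\Psi_n$.

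Summing over $n$ and $t$ gives
$$R\ge0.01\,k\,\mathbb E\Big[\mathbf 1_G\sum_{l=1}^L\frac{t_l-t_{l-1}}{n_*+t_{l-1}}\Big]\ge0.005\,kL\big[(1+T/n_*)^{1/L}-1\big].$$
The last step applies the AM–GM inequality to the ratios $(n_*+t_l)/(n_*+t_{l-1})$ on each realization.

Finally, $T/n_*\ge800^{-2}T/A$. The function $x\mapsto(1+x)^{1/L}-1$ is increasing, concave and zero at the origin. So the last bracket is at least $800^{-2}(\rho-1)$. ∎

### B.3 The Cost of the Unknown Support

From now on, take $\delta=A^{-3/2}$, which is below $1/4$ because $A>8$. Let $\mathbb P_0$ be the law under $\theta=0$.

**Proposition B.2.**

(i) $\mathbb E_0t_1\le4R$.

(ii) Let $A^4\le n\le n'\le T$ be real numbers, and let $q\ge1/(2\sqrt{s\log d})$. Suppose that, with $\mathbb P_0$-probability at least $q$, the open interval $(n,n')$ contains no grid point. Then $R\ge cqAn'/n$.

*Proof.* (i) Run the instances $\beta_1=(1,0)$ and $\beta_1=(-1,0)$ with the same seed and covariates. The length of the first batch and the actions in it coincide. In each round $t\le t_1$, the two regrets add up to $|U_t|$. The event $\{t\le t_1\}$ is independent of $U_t$, so $2R\ge\mathbb E_0t_1/2$.

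(ii) Let $\mu^2=c_0\log d/n$, where $c_0\le1/12$ is an absolute constant fixed below. Put $\epsilon=k\mu$. Then
$$\frac{c_0A}{4n}\le\epsilon^2\le\frac{c_0A}n\le\delta^2 .$$
Choose $k$ disjoint blocks of coordinates of $W$, each of size $d'=\lfloor(d-1)/k\rfloor\ge d/(2k)$. Select one coordinate uniformly and independently from each block. Let $\mathbb P_+$ be the mixture in which $\theta$ equals $\mu$ on the selected coordinates and zero elsewhere. Define $\mathbb P_-$ in the same way with $-\mu$.

Let $\chi^2$ be the chi-square divergence of either mixture from $\mathbb P_0$ on $(X_i,Y_i)_{i\le n}$. For independent draws $\theta,\theta'$ from its prior, the Gaussian likelihood gives
$$1+\chi^2=\mathbb E_{\theta,\theta'}\big[\mathbb E_We^{(W^\top\theta)(W^\top\theta')}\big]^{\lfloor n\rfloor}.$$
We have $e^x\le1+x+x^2$ for $|x|\le1$. For uniform signs, $\mathbb E(W^\top\theta)^4\le3\|\theta\|_2^4$. Since $\theta^\top\theta'\ge0$, we obtain
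$$\mathbb E_We^{(W^\top\theta)(W^\top\theta')}\le1+2\delta\epsilon^2+\theta^\top\theta'+3k^2\mu^4 .$$
The variable $\theta^\top\theta'/\mu^2$ is binomial with parameters $k$ and $1/d'$. Therefore
$$
\begin{aligned}
\log(1+\chi^2)&\le2n\delta\epsilon^2+3nk^2\mu^4+\frac k{d'}(d^{c_0}-1)\\
&\le2c_0A^{-1/2}+3c_0^2A^{-2}+2c_0\,d^{-1/4}\log d ,
\end{aligned}
$$
where we used $k^2/d\le d^{-1/3}$. Since $\sqrt{s\log d}\le\min\{\sqrt A,\ d^{1/6}\sqrt{\log d}\}$, a small enough absolute $c_0$ gives
$$\chi^2\le\frac1{32\sqrt{s\log d}}\le\frac q{16}.$$

Fix $t\le\lceil n'\rceil$ and put $E=\{\tau(t)\le n\}$. By hypothesis, $\mathbb P_0(E)\ge q$. For $F\in\mathcal F_{t,n}$, the Cauchy–Schwarz inequality gives
$$\mathbb P_\pm(F)\ge\mathbb P_0(F)-\sqrt{\chi^2\,\mathbb P_0(F)}.$$
By (B.1), for each value of $X_t$,
$$\mathbb P_+(E,\pi_t=2\mid X_t)+\mathbb P_-(E,\pi_t=1\mid X_t)\ge\mathbb P_0(E)-2\sqrt{\chi^2\,\mathbb P_0(E)}\ge q/2 .$$

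With probability $\epsilon/2$ we have $|U_t|\le\epsilon/2$, and then $X_t^\top\beta_1=U_t\pm\epsilon$ under $\mathbb P_\pm$. Each of the two errors above then costs at least $\epsilon/2$. Averaged over the two mixtures, round $t$ costs at least $q\epsilon^2/16$. Summing over $t\le\lceil n'\rceil$ proves (ii). ∎

### B.4 Bounding the Cumulative Regret

*Proof of Theorem 4.6.* Proposition B.2(ii), with $n=n'=A^4$ and $q=1$, gives $R\ge cA$. Since $L(\rho-1)\ge\Lambda\ge\frac34\log T$, Proposition B.1 gives $R\ge cs\log T$. This proves the last claim.

Now let $L\le\Lambda$. Then $\rho\ge e$, so Proposition B.1 gives $R\ge csL\rho$. It remains to prove $R\ge c\alpha A\rho$ for static grids and $R\ge c\alpha A\rho/w$ for adaptive grids.

If $L=1$, Proposition B.2(i) gives $R\ge T/4=A\rho/4$. So assume $L\ge2$. We may also assume $8R\le A\rho$, since otherwise we are done. Put
$$\bar n=\max\{A^4,A\rho\},\qquad g=\frac{\log(T/\bar n)}{L-1}.$$
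Then $0\le g\le\log\rho$ and $e^g=\alpha\rho$. If $g<1$, the bound $R\ge cA$ suffices, so assume $g\ge1$.

By Proposition B.2(i), the event $E_0=\{t_1\le\bar n\}$ has $\mathbb P_0$-probability at least $1/2$. For a static grid it is certain. On $E_0$, the numbers $u_l=\max\{0,\log(t_l/\bar n)\}$ increase from $u_1=0$ to $u_L=(L-1)g$. We find a skipped interval in two ways.

**By pigeonhole.** On $E_0$, take the least $l\in[L-1]$ with $u_{l+1}\ge lg$. Then $u_l\le(l-1)g$, so the grid skips $(\bar ne^{(l-1)g},\bar ne^{lg})$. Hence one of these $L-1$ fixed intervals, each of ratio $e^g$, is skipped with probability at least $1/(2L)$.

For a static grid, one of them is skipped surely. Proposition B.2(ii) then gives $R\ge cAe^g$, which is the static claim.

**By averaging.** On $E_0$, consider the points $u$ such that $[u,u+g-1]\subseteq[u_l,u_{l+1}]$ for some $l$. They form a subset of $[0,(L-1)g]$ of measure at least
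$$\sum_{l=1}^{L-1}(u_{l+1}-u_l-g+1)=L-1 .$$
By Fubini's theorem, some fixed $u$ belongs to this set with probability at least $1/(2g)\ge1/(2\log\rho)$. The grid then skips $(\bar ne^u,\bar ne^{u+g-1})$, whose right endpoint is at most $T$.

Together, the two arguments give a fixed interval in $[A^4,T]$, of ratio at least $e^{g-1}$, that is skipped with probability at least $1/(2w)$. If $w\le\sqrt{s\log d}$, Proposition B.2(ii) gives $R\ge c\alpha A\rho/w$. Otherwise $sLw\ge sw^2>A$, and the claim follows from $R\ge csL\rho$. ∎

*Proof of Corollary 4.7.* (i) For $L\ge2$,
$$\alpha\rho=\min\{\rho,(T/A^4)^{1/(L-1)}\}\ge(T/A^4)^{1/L},$$
so $\alpha\ge A^{-3/L}$. This also holds for $L=1$. In each of the three cases, $\alpha$ is bounded below:

- If $L\ge\log A$, then $\alpha\ge e^{-3}$.
- If $T\ge A^{3L+1}$, then $\alpha=1$.
- If $T\ge A^{2+\log A}$, then $\Lambda/L+9L/4\ge3\sqrt\Lambda\ge3\log A$, so $\alpha\ge e^{-9/2}$.

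Theorems 4.5 and 4.6 now give the claim.

(ii) Sufficiency follows from Theorem 4.5 with $L=\lfloor\Lambda\rfloor$ and the last claim of Theorem 4.6. These also show $R_{\rm ad}(T,T)\asymp A+s\Lambda$.

For necessity, we may assume $L\le\Lambda$. Since $T\ge A^7$, we have $\alpha\rho\ge(T/A^4)^{1/L}\ge\sqrt\rho$. Using $w\le\log\rho$ and $L=\Lambda/\log\rho$, Theorem 4.6 gives
$$R_{\rm ad}(T,L)\ge c\,(A+s\Lambda)\frac{\sqrt\rho}{\log\rho}.$$
So regret $O(A+s\Lambda)$ forces $\rho=O(1)$, that is, $L=\Omega(\log T)$. ∎

## Appendix C. Proof of the Supporting Lemmas

### C.1 Proof of Lemma 5.1

Fix $u$ with $\|u\|_1\le1$. The variable $Y=(z^\top u)^2$ lies in $[0,1]$, so $\mathbb Ee^{-Y}\le1-\mathbb EY/2\le e^{-\mathbb EY/2}$. By Markov's inequality,
$$\|u\|_\Gamma^2\le2\|u\|_n^2+2/m\tag{C.1}$$
fails with probability at most $e^{-n/m}$.

There are at most $(2d)^m$ averages of $m$ signed standard basis vectors. For $n\ge n_0$, (C.1) holds for all of them with probability at least $1-e^{-n/(2m)}$. Work on this event.

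Let $\|v\|_1=1$. Let $u$ be the average of $m$ independent vectors, each equal to the $j$th basis vector times $\operatorname{sign}(v_j)$ with probability $|v_j|$. Then $\mathbb E_uu=v$ and $\mathbb E_u\|u\|_n^2\le\|v\|_n^2+1/m$. Hence
$$\|v\|_\Gamma^2\le\mathbb E_u\|u\|_\Gamma^2\le2\|v\|_n^2+4/m .$$
Since $2/\sqrt m\le1/(12\kappa)$, homogeneity gives (5.2). ∎

### C.2 Proof of Lemma 5.2

Let $F\subseteq[d]$ maximize $\|P_F\xi\|_2^2-n\lambda^2|F|/36$. Each column $Z_j$ has squared norm at most $n$. Comparing $F$ with $F\cup\{j\}$ gives
$$\langle Z_j,(\mathrm{Id}-P_F)\xi\rangle^2\le n\big(\|P_{F\cup\{j\}}\xi\|_2^2-\|P_F\xi\|_2^2\big)\le n^2\lambda^2/36 .$$
If $\|P_F\xi\|_2^2\le n\lambda^2\kappa^2$, it follows that
$$\langle\xi,Zv\rangle/n\le\tfrac16\lambda\|v\|_1+\lambda\kappa\|v\|_n\qquad\text{for all }v.\tag{C.2}$$

Comparing $F$ with the empty set gives $\|P_F\xi\|_2^2\ge n\lambda^2|F|/36$. So if (C.2) fails, some nonempty $F$ satisfies
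$$\|P_F\xi\|_2^2>n\lambda^2\kappa^2/2+n\lambda^2|F|/72 .$$
We have $n\lambda^2/(288\sigma^2)\ge3\log d$. By (A.1) and a union bound, this event has probability at most
$$e^{-n\lambda^2\kappa^2/(8\sigma^2)}\sum_{r\ge1}(\sqrt2\,d^{-2})^r\le e^{-n\lambda^2\kappa^2/(8\sigma^2)}.$$

Let $v$ be the error of the LASSO. First-order optimality gives
$$\|v\|_n^2+\lambda(\|\beta+v\|_1-\|\beta\|_1)\le\langle\xi,Zv\rangle/n .$$
With (5.4) and (C.2), this yields
$$\tfrac16\lambda\|v\|_1\le5\lambda\kappa\|v\|_n-\|v\|_n^2\le\tfrac{25}4\lambda^2\kappa^2 .$$
Hence $\|v\|_1\le40\kappa^2\lambda$. ∎

### C.3 Proof of Lemma A.1

By scaling, assume $\sigma=1$. For $J\supseteq B$, put
$$M_J=\langle\xi,(\mathrm{Id}-P_J)f\rangle,\qquad Q_J=\|(P_J-P_B)\xi\|_2^2,\qquad r_J=|J\setminus B| .$$
Orthogonality gives
$$\|P_Jy-f-P_B\xi\|_2^2=D_J+Q_J,$$
$$\|y-P_Jy\|_2^2=D_J+2M_J-Q_J+\|(\mathrm{Id}-P_B)\xi\|_2^2 .$$
By convexity, $\ell\le\sum_Jq_J(D_J+Q_J)$.

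Let $c_J$ be deterministic numbers. Apply $\sum_Jq_Jx_J\le\log\sum_Jq_Je^{x_J}$ with $x_J=(D_J+Q_J)/32+c_J$. We obtain
$$
\begin{aligned}
\frac\ell{32}+\sum_Jq_Jc_J\le{}&\log\sum_{J\supseteq B}d^{-3|J|}e^{-D_J/32-M_J/8+3Q_J/32+c_J}\\
&-\log\sum_{J\supseteq B}d^{-3|J|}e^{-(D_J+2M_J-Q_J)/16}.
\end{aligned}
$$
The Cauchy–Schwarz inequality and (A.1) give
$$\mathbb Ee^{-M_J/8+3Q_J/32}\le\big(\mathbb Ee^{-M_J/4}\big)^{1/2}\big(\mathbb Ee^{3Q_J/16}\big)^{1/2}\le e^{D_J/64+r_J}.$$
For the first logarithm, use concavity to move the expectation inside. For the second, use $Q_J\ge0$, $\mathbb EM_J=0$ and the convexity of log-sum-exp. This yields
$$\mathbb E\Big[\frac\ell{32}+\sum_Jq_Jc_J\Big]\le\log\sum_{J\supseteq B}d^{-3|J|}e^{-D_J/64+r_J+c_J}-\Phi_B(4D).\tag{C.3}$$

First take $c_J=r_J\log d$. Since $d\ge e$, the sum on the right of (C.3) is at most $d^{-3|B|}(1+1/d)^d\le e\,d^{-3|B|}$. Keeping only $J=B\cup I$ in $\Phi_B(4D)$ gives
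$$\mathbb E\Big[\frac\ell{32}+\log d\sum_Jq_Jr_J\Big]\le1+3|I|\log d+\frac{D_{B\cup I}}{16}.$$
The choice $I=S$ proves the first claim. For general $I$, it follows that
$$\mathbb E\sum_Jq_Jr_J\le1+3|I|+D_{B\cup I}/16 .$$

Next take $c_J=-r_J$ in (C.3). This gives
$$\mathbb E\ell/32\le\mathbb E\sum_Jq_Jr_J+\Phi_B(D)-\Phi_B(4D).$$
The last two displays prove the second claim. ∎

### C.4 Proof of Lemma A.2

Discard the sets with $\omega(I_i)=0$, and choose $0<c_i<\omega(I_i)$ for the others. By the definition of $\omega$, there are vectors $v^i$ with
$$\|v^i_{I_i}\|_1-\tfrac13\|v^i_{S^c}\|_1>c_i\|v^i\|_\Gamma .$$
By (5.1), $\|v^i\|_\Gamma>0$. Rescale so that $\|v^i\|_\Gamma=c_i$.

Let $v=\sum_i\epsilon_iv^i$, with independent uniform signs $\epsilon_i$. Conditioning on $\epsilon_i$ and applying Jensen's inequality gives $\mathbb E\|v_{I_i}\|_1\ge\|v^i_{I_i}\|_1$. Also, $\|v_{S^c}\|_1\le\sum_i\|v^i_{S^c}\|_1$. Since the sets $I_i$ are disjoint, (5.1) gives
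$$\sum_ic_i^2\le\mathbb E\big[\|v_S\|_1-\tfrac13\|v_{S^c}\|_1\big]\le\kappa\,\mathbb E\|v\|_\Gamma\le\kappa\Big(\sum_ic_i^2\Big)^{1/2}.$$
Thus $\sum_ic_i^2\le\kappa^2$. Letting $c_i\uparrow\omega(I_i)$ completes the proof. ∎
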